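# Realizing Finite Metrics by Point Sets under Translation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance between two point sets under translation is the least size of their symmetric difference over all translations of one of them. Cho and Mount embedded this metric into $L_1$. We ask the reverse question: which metrics embed into it? We show that every finite metric does, up to scale and with distortion $1+\varepsilon$, using subsets of the integer line. A rational metric whose triangle inequalities are all strict embeds exactly, but the graph $K_{3,10}$ does not.

We also give nearly matching bounds on the logarithm of the size of the sets. For fixed $\varepsilon$, sets of $2^{N\,\mathrm{polylog}\,N}$ points suffice for every $N$-point metric of polynomial spread, and $2^{\Omega(N)}$ points can be necessary for any fixed distortion below 3. For fixed $k$ and bounded spread, $2^{N^{1/k}\,\mathrm{polylog}\,N}$ points suffice for distortion $2k-1+\varepsilon$. The exponent $1/k$ is optimal, already for spread $2k+1$, when $k=2,3,5$ and whenever Erdős's girth conjecture holds.

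**Categories and Subject Descriptors:** G.2.1 [**Discrete Mathematics**]: Combinatorics

**General Terms:** Theory

**Keywords:** Point pattern matching, universal metric spaces, embedding, algebraic geometry codes.

## 1. INTRODUCTION

A database of point patterns is a finite metric space, and a search method can exploit whatever structure this space has. Cho and Mount [8] studied patterns with integer coordinates, subject to outliers and an unknown translation. They verified the triangle inequality for the resulting distance. They also gave a randomized embedding into $L_1$ with distortion $O(\log^2 n)$ for sets of at most $n$ points with polynomially bounded coordinates. This guarantee weakens as the patterns grow. Does the distance obey any inequality, other than the triangle inequality, that holds for patterns of every size? If it can reproduce an arbitrary table of distances, how large must the patterns be?

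Universality questions of this kind go back to Fréchet, who embedded every $N$-point metric isometrically in $\ell_\infty^N$. Matoušek [15] found the trade-off between distortion and dimension for that space, up to the girth conjecture. Bourgain [6] proved that the Earth Mover's distance over $\ell_1$ is universal. Andoni, Naor and Neiman [2] proved that square roots of finite metrics embed almost isometrically in the quadratic Wasserstein space over $\mathbb R^3$.

For translations, the closest results concern particular hard examples. Khot and Naor [12] showed that quotients of the Hamming cube by cyclic shifts, and by linear codes, embed poorly in $L_1$. Das and Rosendal [10] recently embedded finite subsets of Euclidean flat tori in $\ell_2(\mathbb Z)$ modulo shifts, and deduced that this quotient has infinite Euclidean distortion. We have found no earlier universality theorem for the translation distance, or study of the pattern size it requires.

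Throughout, point sets are finite and nonempty, logarithms written $\log$ are binary, and $0<\varepsilon\le 1/2$. For $P,Q\subset\mathbb Z^d$, let
$$\langle P\triangle Q\rangle=\min_{t\in\mathbb Z^d}|(P+t)\triangle Q|.$$
Let $(X,\rho)$ be a metric space with $N\ge2$ points. Its *spread* $\Phi$ is the ratio of its largest distance to its smallest nonzero distance. A *realization* with *distortion* $D$ consists of sets $P_x$, for $x\in X$, and a scale $\lambda>0$ such that
$$\lambda\rho(x,y)\le\langle P_x\triangle P_y\rangle\le D\lambda\rho(x,y)\qquad(x,y\in X).$$
Its *size* is $n=\max_x|P_x|$, and it is *exact* if $D=1$. All the realizations we construct consist of subsets of $\mathbb Z$ of equal cardinality $n$, with coordinates bounded by $n^{O(1)}$. Our negative results hold in every dimension, with no bound on the coordinates.

**Theorem 1.**

*(i) Suppose that $\rho$ takes integer values at most $M$, and that every triangle inequality among three distinct points is strict. Then $X$ has an exact realization with $\log n=O(N^2\log(NM))$.*

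*(ii) The shortest-path metric of $K_{3,10}$ has no exact realization.*

Our main result concerns approximate realizations.

**Theorem 2.** *Let $k\ge1$ be an integer.*

*(i) Every $N$-point metric of spread $\Phi$ has a realization with distortion $1+\varepsilon$ and $\log n\le N\,(\log(N\Phi)/\varepsilon)^{O(1)}$.*

*(ii) It also has one with distortion $2k-1+\varepsilon$ and $\log n\le(k\Phi/\varepsilon)^{O(1)}N^{1/k}\log^2N$.*

*(iii) Let $1\le D<2k+1$, and suppose that some graph has $N$ vertices, $\delta N>0$ edges, and girth at least $2k+2$. Then there is an $N$-point metric with distances in $\{1,\dots,2k+1\}$ for which every realization with distortion $D$ satisfies*
$$\log(nN)\ge \frac{c\,\delta}{\log(2N/\delta)},$$
*where $c>0$ depends only on $k$ and $D$.*

For $k=1$, a complete bipartite graph in part (iii) gives $\log n=\Omega(N)$. Graphs with $\delta=\Omega(N^{1/k})$ are known for $k=2,3,5$ and conjectured for all $k$, while $\delta=\Omega(N^{1/(2k)})$ is always attainable [16, §15.3].

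Part (i) shows that every homogeneous linear inequality satisfied by the translation distance holds in all metric spaces. Since $|P\triangle Q|=\|1_P-1_Q\|_2^2$, it also shows that the unit sphere of $\ell_2(\mathbb Z)$ modulo shifts contains the square root of every finite metric, almost isometrically and up to scale. Applied to expanders, this recovers the main theorem of [10].

The upper bounds of Theorem 2 rest on the fact that a minimum of sums can simulate a maximum at nearly linear cost.

**Theorem 3.** *For integers $b,L\ge1$, the grid $\{0,\dots,L\}^b$ with the $\ell_\infty$ metric has a realization with distortion $1+\varepsilon$ and $\log n\le(L/\varepsilon)^{O(1)}\,b\log(2b)$.*

The proofs proceed as follows. We first make translations act on a point set as the addition of codewords. This simulates the distance between cosets of a linear code, using sets of size roughly exponential in the dimension of the code. The cycle space of the complete graph then gives Theorem 1(i), with $N^2$ in the exponent.

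To lower the exponent, we represent each coordinate of an $\ell_\infty$ difference as the rank of a matrix, and interpolate these matrices along an algebraic curve. At most points of the curve the rank is at least the largest of the prescribed ranks, which turns a maximum into an average. A cover by clusters at each scale then handles large spread. For the lower bound, we compress any realization by sampling the Fourier coefficients of random probes, and count.

## 2. PRELIMINARIES

Counting matched points gives
$$\langle P\triangle Q\rangle=|P|+|Q|-2\max_t\big|\{(p,q)\in P\times Q: q-p=t\}\big|.$$
Call a map $\psi$ from $A\subset\mathbb Z^d$ to an abelian group *faithful* if, for all $x,y,x',y'\in A$,
$$x-y=x'-y'\iff\psi(x)-\psi(y)=\psi(x')-\psi(y').$$
Such a map is injective and preserves the translation distance between subsets of $A$, with the images translated in the target group. The first part of the next lemma is essentially [8, Lemma 2.2]. The second is a standard argument about Freiman isomorphisms.

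**Lemma 2.1.** *(i) The box $\prod_j\{0,\dots,u_j-1\}$ has a faithful map to the nonnegative integers below $\prod_j2u_j$.*

*(ii) Every set $A\subset\mathbb Z^d$ of $a\ge2$ points has a faithful map to $\mathbb Z_p$ for some prime $p\le a^{O(1)}$.*

PROOF. For (i), use $x\mapsto\sum_jx_j\prod_{i<j}2u_i$. This linear map vanishes on no nonzero integer vector satisfying $|x_j|<2u_j$ for all $j$, as its first nonzero coordinate shows.

For (ii), take one unknown $\xi_x$ for each $x\in A$. Call the form $\xi_x-\xi_y-\xi_{x'}+\xi_{y'}$ *true* if $x-y=x'-y'$, and *false* otherwise. By Cramer's rule and Hadamard's inequality, the common kernel of the true forms is spanned by integer vectors with entries of magnitude at most $4^a$. The coordinate functions of $A$ lie in this kernel. Each false form therefore takes a nonzero value, of magnitude at most $4^{a+1}$, on some spanning vector.

Fix one such value for each false form. Together they have at most $a^4(2a+2)$ prime factors, so some prime $p$ with $a^4<p\le a^{O(1)}$ divides none of them. A uniformly random $\mathbb Z_p$-combination of the spanning vectors annihilates every true form, and annihilates each false form with probability $1/p$. With positive probability it is faithful. □

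A *Hamming space* is a direct sum $V=A_1\oplus A_2\oplus\cdots$ of finitely many nonzero finite vector spaces over $\mathbb F_2$, called *alphabets*, with positive weights $w_i$. Its dimension is always taken over $\mathbb F_2$. Put $\|y\|=\sum_{i:y_i\ne0}w_i$. For a subspace $C$, called a *code*, put $\|y\|_C=\min_{c\in C}\|y+c\|$.

The next lemma simulates a code by translations. A large window is used for a similar purpose in [10].

**Lemma 2.2.** *Let $V$ have integer weights with sum $m$. Let $c_1,\dots,c_r\in V$, and let $W\ge2$ be an integer. For $t\in\mathbb Z^r$, put*
$$\varphi(t)=\sum_jt_jc_j,\qquad\omega(t)=\prod_j\max(0,1-|t_j|/W).$$
*There are sets $P_y\subset\mathbb Z$, for $y\in V$, of $n=(m+1)W^r$ points each, such that*
$$\langle P_y\triangle P_{y'}\rangle=2W^r\min_{t\in\mathbb Z^r}\Big[(1-\omega(t))(m+1)+\omega(t)\,\|y+y'+\varphi(t)\|\Big].\tag{1}$$
*Their coordinates are polynomially bounded in $n$ and the largest alphabet size.*

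PROOF. List the coordinates of $V$ as $1,\dots,m$, repeating each according to its weight. Add a coordinate $0$ in which every vector vanishes. Number the pairs (coordinate, symbol) consecutively, and let $\sigma(i,a)=(\nu,\nu^2)$, where $\nu$ is the number of $(i,a)$. Define
$$P_y=\Big\{\big(g,\ \sigma(i,(y+\varphi(g))_i)\big): g\in\{0,\dots,W-1\}^r,\ 0\le i\le m\Big\}\subset\mathbb Z^{r+2}.$$

Translate $P_y$ by $(t,s)$, where $s\in\mathbb Z^2$. A nonzero $s$ is the difference of at most one ordered pair of points on the parabola. It therefore matches at most one point for each $g$, and leaves a symmetric difference of at least $2mW^r$. The zero translation does at least as well, so we may take $s=0$.

The point indexed by $(g,i)$ is now matched exactly when $g+t$ lies in the box and $(y+y'+\varphi(t))_i=0$. The number of matches is $\omega(t)W^r(m+1-\|y+y'+\varphi(t)\|)$, which gives (1). Lemma 2.1(i) moves the sets to the line. □

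The bracket in (1) is always at least $\|y+y'+\varphi(t)\|$, because this weight is at most $m$.

**Corollary 2.1.** *Let $V$ have dimension $r$, and let its weights differ by a factor of at most $\kappa$. For any code $C$, the metric $\|y+y'\|_C$ on the cosets has a realization with distortion $1+\varepsilon$ and $\log n=O(r\log(r\kappa/\varepsilon))$.*

PROOF. Scale the smallest weight to $3/\varepsilon$ and round all weights up. This costs a factor of at most $1+\varepsilon/3$ and gives $m=O(r\kappa/\varepsilon)$. Apply Lemma 2.2 to a list of $r$ vectors spanning $C$, with $W=(m+1)r$.

The minimum in (1) is at least $\|y+y'\|_C$. Every codeword is $\varphi(t)$ for some $t\in\{0,1\}^r$, and such a $t$ has $1-\omega(t)\le r/W$. The minimum is therefore at most $\|y+y'\|_C+1$, which costs another factor of at most $1+\varepsilon/3$. Every alphabet has size at most $2^r\le n$, so the coordinates are $n^{O(1)}$. □

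## 3. EXACT REALIZATION

In this section we prove Theorem 1. Representing a metric by edge sets modulo cycles is a known idea; see, for example, the invariant metric on $\mathbb F_2^{N-1}$ in [7, §5.1]. For exactness we must also cancel the loss at the boundary of the window.

To prove (i), add a point $o$ at distance $M$ from all others. All triangles remain strict. Let $V$ consist of the edge sets of the complete graph on $X\cup\{o\}$, with edge $e$ of weight $2\rho(e)-1$. Apply Lemma 2.2 to the $r=\binom N2$ triangles $oxx'$, with $W=m+2$. Represent $x$ by the edge $y_x=ox$.

Fix $x\ne x'$, and write $\rho=\rho(x,x')$. For every $t$, the edge set $J=y_x+y_{x'}+\varphi(t)$ has odd degree exactly at $x$ and $x'$. There are two cases.

If $J$ contains $xx'$, then the coefficient of the triangle $oxx'$ is odd. Hence $\omega(t)\le1-1/W$ and $\|J\|\ge2\rho-1$. The bracket in (1) is at least
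$$\frac{m+1}{W}+\Big(1-\frac1W\Big)(2\rho-1)=2\Big(1-\frac1W\Big)\rho,$$
with equality when $t$ is the unit vector of that triangle.

Otherwise $J$ contains a simple path from $x$ to $x'$ with $j\ge2$ edges. Shortcutting two consecutive edges saves at least 1, so this path has length at least $\rho+j-1$. Its weight is at least $2(\rho+j-1)-j\ge2\rho$, and hence so is the bracket.

Thus $\langle P_{y_x}\triangle P_{y_{x'}}\rangle=4W^{r-1}(W-1)\rho(x,x')$. Since $m\le N(N+1)M$, this proves (i).

To prove (ii), suppose that $K_{3,10}$ has an exact realization with scale $\lambda$. Order $\mathbb Z^d$ lexicographically, and translate every set so that its least point is the origin. For each edge $xy$, choose $t_{xy}=-t_{yx}$ with $|(P_y+t_{xy})\triangle P_x|=\lambda$. Say that $x$ *points to* $y$ if $t_{xy}>0$. In that case the origin belongs to $P_x$ but not to $P_y+t_{xy}$.

If $x$ pointed to two neighbors $y$ and $y'$, the two symmetric differences with $P_x$ would share the origin. This would give $\langle P_y\triangle P_{y'}\rangle\le2\lambda-2$, whereas that distance is $2\lambda$. So every vertex points to at most one neighbor.

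At least seven vertices on the large side are therefore pointed to by no vertex. Each of them has $t=0$ on the edges to at least two vertices of the small side, and three of them share the same two. We obtain sets $A_1,A_2,B_1,B_2,B_3$ with $|A_i\triangle B_j|=\lambda$, while two sets on the same side differ in at least $2\lambda$ points. However, any five sets satisfy the pentagonal inequality
$$|A_1\triangle A_2|+\sum_{j<j'}|B_j\triangle B_{j'}|\le\sum_{i,j}|A_i\triangle B_j|.$$
Indeed, a point lying in $\alpha$ of the $A_i$ and $\beta$ of the $B_j$ contributes $(\beta-\alpha)(\beta-\alpha-1)\ge0$ to the right side minus the left. We obtain $8\lambda\le6\lambda$, a contradiction. This completes the proof.

## 4. GRID MAPPING

We now map an $\ell_\infty$ grid to the cosets of a short code. We need functions that can be interpolated and multiplied without acquiring many zeros. Such functions are used in the communication protocols of Aaronson and Wigderson [1] and, with algebraic geometry codes, by Rubinstein [17].

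**Lemma 4.1.** *For integers $b,L\ge1$ there are a field $F$ of characteristic 2, with $L\le q=|F|=O(L^4/\varepsilon^2)$, and disjoint nonempty sets $H,S$, with $|H|=b$ and $|S|\le qb$, that carry $F$-vector spaces $\mathcal L_1,\mathcal L_2,\dots$ of functions $H\cup S\to F$ such that:*

*(a) $1\in\mathcal L_1$ and $\mathcal L_i\mathcal L_j\subseteq\mathcal L_{i+j}$;*

*(b) every function $H\to F$ extends to a member of $\mathcal L_1$;*

*(c) a member of $\mathcal L_{2L^2}$ that is nonzero somewhere on $H$ has at most $\varepsilon|S|$ zeros in $S$.*

PROOF. Let $\theta$ be the least power of two with $\theta\ge6L^2/\varepsilon+3$, and let $q=\theta^2$. Garcia and Stichtenoth [11] construct, for every $i\ge1$, a function field over $\mathbb F_q$ with genus at most $\theta^i$ and at least $(\theta-1)\theta^i$ rational places. Take the least $i\ge1$ for which $g=\theta^i\ge b$, so that $g\le\theta b$.

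Choose a rational place $\infty$, a set $H$ of $b$ others, and a set $S$ of $(\theta-3)g$ further ones. Let $\mathcal L_j$ consist of the evaluations of functions whose only possible pole is at $\infty$ and has order at most $3jg$. Property (a) is immediate. Since $3g-b\ge2g$, the Riemann–Roch theorem gives (b). A nonzero function with pole order at most $6L^2g$ has at most $6L^2g\le\varepsilon|S|$ zeros, which gives (c). □

**Lemma 4.2.** *There are a Hamming space $V$ of dimension at most $(L/\varepsilon)^{O(1)}b$, with equal weights, a code $C$, and vectors $y_z$ for $z\in\{0,\dots,L\}^b$, such that*
$$(1-\varepsilon)\|z-z'\|_\infty\le\|y_z+y_{z'}\|_C\le\|z-z'\|_\infty.$$
*The common weight is at least $1/(qb)$, where $q$ is as in Lemma 4.1.*

PROOF. Index the grid coordinates by $H$. For $a\in F$, let $B(a)=v(a)v(a)^{\mathsf T}$, where $v(a)=(1,a,\dots,a^{L-1})^{\mathsf T}$. Fix distinct $a_1,\dots,a_L\in F$, and put
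$$A_z(h)=\sum_{i=1}^{z(h)}B(a_i)\qquad(h\in H).$$
The vectors $v(a_i)$ are linearly independent. Consequently $A_z(h)+A_{z'}(h)$, a sum of $|z(h)-z'(h)|$ distinct matrices $B(a_i)$, has rank exactly $|z(h)-z'(h)|$.

Let $V=F^{S\times F}$, with every weight equal to $1/|S|$. Its dimension is at most $q^2b\log q$. For $c\in V$ and $x\in S$, define
$$M_c(x)=\sum_{a\in F}c(x,a)B(a).$$
The rank of $M_c(x)$ is at most the number of nonzero entries of $c(x,\cdot)$.

Call $c$ *admissible* if $M_c$ extends to a matrix of functions in $\mathcal L_{2L}$. By (c) the extension is unique. The admissible vectors form a subspace, on which $\pi(c)=(M_c(h))_{h\in H}$ is linear. Let $C=\ker\pi$.

Fix $z,z'$, and let $s=\|z-z'\|_\infty$. We claim that some admissible $c$ with $\pi(c)=A_z+A_{z'}$ has $\|c\|\le s$, and that every such $c$ has $\|c\|\ge(1-\varepsilon)s$. Both statements are trivial for $s=0$, so assume $s\ge1$.

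For the first, write
$$A_z(h)+A_{z'}(h)=\sum_{j=1}^s\beta_j(h)B(\gamma_j(h)),$$
with $\beta_j(h)\in\{0,1\}$ and $\gamma_j(h)\in F$. Extend each $\beta_j$ and $\gamma_j$ to a member of $\mathcal L_1$. By (a), the entries of $\sum_j\beta_jB(\gamma_j)$ lie in $\mathcal L_{2L}$. Thus $c(x,a)=\sum_{j:\gamma_j(x)=a}\beta_j(x)$ is admissible and has the required image. It has at most $s$ nonzero entries for each $x$.

For the second, $M_c(h)$ has rank $s$ at some $h\in H$, so some $s\times s$ minor of $M_c$ is nonzero there. This minor lies in $\mathcal L_{2Ls}\subseteq\mathcal L_{2L^2}$. By (c), the rank of $M_c(x)$ is at least $s$ for at least $(1-\varepsilon)|S|$ points $x\in S$. This proves the claim.

Taking $z'=0$ provides an admissible $y_z$ with $\pi(y_z)=A_z$. The coset $y_z+y_{z'}+C$ consists of exactly the admissible vectors with image $A_z+A_{z'}$, and the lemma follows. □

Theorem 3 follows from Lemma 4.2 and Corollary 2.1, after dividing $\varepsilon$ by a constant. It has the following consequence for similarity search.

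**Corollary 4.1.** *Fix $D\ge1$. A bounded-error randomized protocol that approximates $\langle P\triangle Q\rangle$ within a factor $D$, for sets of at most $n$ integers of magnitude $n^{O(1)}$ held by two parties, needs $\Omega(\log n/\log\log n)$ bits.*

PROOF. Distinguishing $\|z-z'\|_\infty\le1$ from $\|z-z'\|_\infty\ge L$ on $\{0,\dots,L\}^b$ needs $\Omega(b/L^2)$ bits [4]. Apply Theorem 3 with $\varepsilon=1/2$, $L=\lceil2D\rceil$ and $b=\Theta(\log n/\log\log n)$. □

## 5. EMBEDDING

In this section we prove the upper bounds of Theorem 2.

For (ii), we use the fact that every $N$-point metric embeds with distortion $2k-1$ in $\ell_\infty^b$, where $b=O(kN^{1/k}\log N)$ ([15]; Fréchet's embedding if $k=1$). Scale the image so that its smallest distance is a large constant times $k/\varepsilon$, and round the coordinates down. Each distance changes by less than 1, and a translate of the image lies in a grid with $L=O(k^2\Phi/\varepsilon)$. Theorem 3, with $\varepsilon$ divided by $O(k)$, gives (ii).

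Part (i) needs more work, because its dependence on $\Phi$ is only polylogarithmic. Normalize the smallest distance to 1, and put $\Lambda=\lceil\log N\rceil$. We start with a standard ball-growing cover (see [3]).

**Lemma 5.1.** *For every $R>0$ there is a family of subsets of $X$, each of diameter at most $4\Lambda R$ and with total cardinality at most $2N$, such that every pair at distance at most $R$ lies in one of them.*

PROOF. Choose a remaining point, and let $Y_i$ be the set of remaining points within distance $iR$ of it. The least $i\ge0$ with $|Y_{i+1}|\le2|Y_i|$ is at most $\log N$. Output $Y_{i+1}$, delete $Y_i$, and repeat. A pair at distance at most $R$ is covered when the first of its points is deleted. □

Apply the lemma with $R=1,2,4,\dots,2^{\lceil\log\Phi\rceil}$, and call the resulting sets *clusters*. Orient the edges of the complete graph on $X$ arbitrarily. Assign each edge $e$ to one cluster that contains it and whose scale satisfies $R/2<\rho(e)\le R$. Let $E_K$ be the set of edges assigned to $K$.

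For an edge set $J$, let $\partial J$ be its set of odd-degree vertices. Given a base point $x_0$ and a set $Z\subseteq X$ of even cardinality, let $\tau(Z)$ be the measure of the radii $s\ge0$ for which the ball of radius $s$ about $x_0$ contains an odd number of points of $Z$. Then
$$\tau(Z\triangle Z')\le\tau(Z)+\tau(Z'),\qquad\tau(Z)\le\operatorname{diam}Z,\qquad\tau(\{x_0,x\})=\rho(x_0,x).$$

The next lemma encodes the edges of a cluster so that even sums of many edges cannot produce a significant shortcut.

**Lemma 5.2.** *Let $K$ be a cluster of scale $R$. There are a Hamming space $V_K$ of dimension at most $|K|(\Lambda/\varepsilon)^{O(1)}$, with weights between $RN^{-1}(\Lambda/\varepsilon)^{-O(1)}$ and $R$, and vectors $a_e\in V_K$ for $e\in E_K$, such that:*

*(i) $\|a_e\|\le(1+6\varepsilon)\rho(e)$;*

*(ii) $\big\|\sum_{e\in J}a_e\big\|\ge(1-\varepsilon)^2\tau(\partial J)$ for every $J\subseteq E_K$ and every base point in $X$.*

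PROOF. Let $L=\lceil4\Lambda/\varepsilon\rceil$. The vectors $z_x=(\lceil\rho(x,h)/(\varepsilon R)\rceil)_{h\in K}$ lie in $\{0,\dots,L\}^K$ and satisfy $\|z_x-z_{x'}\|_\infty=\lceil\rho(x,x')/(\varepsilon R)\rceil$. Apply Lemma 4.2 and multiply the weights by $\varepsilon R$. We obtain a space $U$, a code $C$ and vectors $y_x$ with
$$(1-\varepsilon)\rho(x,x')\le\|y_x+y_{x'}\|_C\le\rho(x,x')+\varepsilon R\qquad(x,x'\in K).\tag{2}$$
For $e=(x,x')$, let $u_e$ be a lightest vector in $y_x+y_{x'}+C$.

Let $p$ be the least prime with $p\ge L^2\Lambda/\varepsilon$. Assign to the points $x\in K$ distinct polynomials $f_x$ over $\mathbb F_p$ of degree less than $\Lambda$. Call $f_x(i)$ the *color* of $x$ in *round* $i\in\mathbb F_p$. Any set of at most $L$ points has distinct colors in all but $\binom L2\Lambda\le\varepsilon p$ rounds.

The space $V_K$ has one copy of $U$, with weights divided by $p$, for each $(i,\alpha,\beta)\in\mathbb F_p^3$. It also has two coordinates for each point of $K$, called its *tail marker* and *head marker*. A marker is a single symbol of weight $\varepsilon R$, consisting of $p^2$ bits indexed by $\mathbb F_p^2$. The bounds on the dimension and weights follow.

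For $e=(x,x')$, the nonzero parts of $a_e$ are as follows:

- the copy $(i,f_x(i),f_{x'}(i))$ contains $u_e$, for every round $i$;
- the tail marker of $x$ is the indicator of the graph of $f_{x'}$;
- the head marker of $x'$ is the indicator of the graph of $f_x$.

Thus $\|a_e\|\le\rho(e)+3\varepsilon R$, which gives (i).

For (ii), let $a=\sum_{e\in J}a_e$, and let $T$ be the set of points having a nonzero marker in $a$. If $|T|\ge L$, then
$$\|a\|\ge\varepsilon RL\ge\operatorname{diam}K\ge\tau(\partial J).$$
Otherwise, consider a round $i$ in which the points of $T$ have distinct colors. Let $J_{\alpha\beta}$ consist of the edges of $J$ with tail color $\alpha$ and head color $\beta$.

If a point is the tail of an odd number of edges of $J_{\alpha\beta}$, then bit $(i,\beta)$ of its tail marker is 1. It therefore lies in $T$ and has color $\alpha$, so there is at most one such point. The same argument applies to heads. If $|J_{\alpha\beta}|$ is even, there is no such point in either role, and $\partial J_{\alpha\beta}=\emptyset$. If it is odd, there is exactly one such tail $x$ and one such head $x'$, possibly equal. Then $\partial J_{\alpha\beta}=\{x\}\triangle\{x'\}$, and the copy $(i,\alpha,\beta)$ contains a vector of $y_x+y_{x'}+C$.

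In both cases, (2) shows that this copy contributes at least $(1-\varepsilon)\tau(\partial J_{\alpha\beta})/p$ to $\|a\|$. By subadditivity, round $i$ contributes at least $(1-\varepsilon)\tau(\partial J)/p$. There are at least $(1-\varepsilon)p$ such rounds. □

To finish the proof of Theorem 2(i), let $V$ be the direct sum of all the spaces $V_K$. Its dimension is at most $N(1+\log\Phi)(\Lambda/\varepsilon)^{O(1)}$, and its weights differ by a factor of at most $N\Phi(\Lambda/\varepsilon)^{O(1)}$. Write $a(J)=\sum_{e\in J}a_e$, and take the code $C^*=\{a(J):\partial J=\emptyset\}$.

Fix $o\in X$, and put $y^*_o=0$ and $y^*_x=a_{ox}$ for $x\ne o$. For $x\ne x'$, the coset $y^*_x+y^*_{x'}+C^*$ consists of the vectors $a(J)$ with $\partial J=\{x,x'\}$. The single edge $xx'$ gives one of weight at most $(1+6\varepsilon)\rho(x,x')$. With $x$ as base point, every one of them satisfies
$$\|a(J)\|\ge(1-\varepsilon)^2\sum_K\tau\big(\partial(J\cap E_K)\big)\ge(1-\varepsilon)^2\rho(x,x').$$
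Corollary 2.1 now gives the realization, after dividing $\varepsilon$ by a constant. This completes the proof.

## 6. LOWER BOUND

We prove Theorem 2(iii) by counting subgraphs of a graph of high girth, following Bourgain [5] and Matoušek [15]. A direct count of point sets would give only a polynomial lower bound on $n$. We need to show that a set carries much less metric information than its length suggests.

The next lemma applies a random probe at all translations, as in [8]. It keeps only the parity of the probed bits, as in [13], and samples Fourier coefficients with shared thresholds, as in the inner product sketches of [9]. Write $\mathrm e(s)=e^{2\pi\mathrm is/p}$.

**Lemma 6.1.** *For every $0<\eta<1$ there are a constant $B\ge1$ and a finite set $\Gamma\subset\mathbb C$, contained in the disk of radius $B$, with the following property. Let $P_1,\dots,P_N\subseteq\mathbb Z_p$, let $\lambda>0$, and let $r\ge B\log(pN)$ be an integer. There are functions $Z_v:\{1,\dots,r\}\times\mathbb Z_p\to\Gamma$, each with at most $3r$ nonzero values, such that for all $u,v,t$,*
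$$\left|\frac1r\sum_{j,\xi}Z_u(j,\xi)\overline{Z_v(j,\xi)}\,\mathrm e(t\xi)-e^{-|(P_u+t)\triangle P_v|/\lambda}\right|\le\eta.\tag{3}$$

PROOF. We describe one of $r$ independent trials. Let $S$ contain each element of $\mathbb Z_p$ independently with probability $(1-e^{-1/\lambda})/2$. Put $F_v(s)=(-1)^{|(P_v+s)\cap S|}$, and let $\widehat F_v(\xi)=\frac1p\sum_sF_v(s)\mathrm e(-s\xi)$. Parseval's identity gives $\sum_\xi|\widehat F_v(\xi)|^2=1$ and
$$\mathrm E\sum_\xi\widehat F_u(\xi)\overline{\widehat F_v(\xi)}\,\mathrm e(t\xi)=\mathrm E\,\frac1p\sum_sF_u(s+t)F_v(s)=e^{-|(P_u+t)\triangle P_v|/\lambda}.$$

Let $T=e^{6/\eta}$, and draw independent uniform thresholds $U_\xi\in(0,1]$. Define
$$Z_v(\xi)=\frac{\widehat F_v(\xi)}{\sqrt{2U_\xi\ln T}}\quad\text{if }U_\xi\le|\widehat F_v(\xi)|^2\le T^2U_\xi,$$
and $Z_v(\xi)=0$ otherwise. Then $|Z_v(\xi)|\le T$.

Fix $S$, and let $\alpha=\widehat F_u(\xi)$ and $\beta=\widehat F_v(\xi)$. If either is zero, so is $Z_u(\xi)\overline{Z_v(\xi)}$. Otherwise assume by symmetry that $|\alpha|\ge|\beta|$. Integrating over $|\alpha|^2/T^2\le U_\xi\le|\beta|^2$ gives
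$$\mathrm E\,Z_u(\xi)\overline{Z_v(\xi)}=\alpha\bar\beta\,\max\Big(0,\,1-\frac{\ln|\alpha/\beta|}{\ln T}\Big).$$
This differs from $\alpha\bar\beta$ by at most $|\alpha|^2/\ln T$. Hence the expectation of $Y=\sum_\xi Z_u(\xi)\overline{Z_v(\xi)}\,\mathrm e(t\xi)$ is within $2/\ln T=\eta/3$ of the target in (3).

Given $S$, the number $H_v$ of nonzero values of $Z_v$ is a sum of independent indicators with total mean at most 1. So $\mathrm E\,e^{H_v}\le e^{e-1}$. By Markov's inequality, the total over $r$ trials exceeds $3r$ with probability at most $e^{-r}$.

Moreover $|Y|\le T^2H_u$, so $Y$ has an exponential tail with constants depending only on $\eta$. Bernstein's inequality, applied to the real and imaginary parts, shows that the average of $r$ trials is within $\eta/3$ of its mean except with probability $4e^{-\Omega_\eta(r)}$. For large enough $B\ge T$, a union bound over $u,v,t$ gives an outcome with all these properties.

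Finally, round real and imaginary parts toward zero to multiples of $\eta/(30T)$. Each sum has at most $3r$ nonzero terms, so the average changes by at most $\eta/3$. □

Let $G$ be the graph in Theorem 2(iii). To each spanning subgraph $G'$ associate the metric $\min(\operatorname{dist}_{G'},2k+1)$. By the girth assumption, the ends of an edge of $G$ are at distance 1 if the edge is in $G'$, and at distance $2k+1$ otherwise. Suppose that all these metrics have realizations with distortion $D$ and size at most $n$. From now on, constants may depend on $k$ and $D$.

Fix $G'$, and apply Lemma 2.1(ii) to the union of its $N$ sets. This moves the realization to $\mathbb Z_p$ with $p\le(nN)^{O(1)}$. Apply Lemma 6.1 with the scale $\lambda$ of the realization, with
$$\eta=\big(e^{-D}-e^{-(2k+1)}\big)/5,$$
and with a value $r=\Theta(\log(nN))$ common to all $G'$. The maximum over $t$ of the target in (3) is at least $e^{-D}$ for an edge of $G'$, and at most $e^{-(2k+1)}$ for the other edges of $G$. Estimates within $2\eta$ for all $t$ therefore distinguish the two cases.

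Say that $v$ *holds* the item $(j,\xi)$ if $Z_v(j,\xi)\ne0$. Call an item *popular* if at least $\mu=\eta\delta/(30B^2)$ vertices hold it. There are at most $3rN/\mu$ popular items. There are also at most $3rN\mu$ pairs consisting of an edge of $G$ and an unpopular item held by both its ends. Thus at most $3N\mu B^2/\eta=\delta N/10$ edges have more than $\eta r/B^2$ such items. For every other edge, discarding the unpopular items changes the estimate in (3) by at most $\eta$.

We now describe $G'$ approximately. Record $p$ and the list of popular items, padded to length $\lfloor3rN/\mu\rfloor$. This takes $O(r^2N/\delta)$ bits. For each vertex, record the popular items it holds and their values. There are at most $(e|\Gamma|N/\mu)^{3r}$ possibilities per vertex, so the whole description has
$$O\big(r^2N/\delta+rN\log(2N/\delta)\big)$$
bits. It determines a subgraph that differs from $G'$ in at most $\delta N/10$ edges.

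The binary entropy of $1/10$ is less than $1/2$, so one description serves at most $2^{\delta N/2}$ of the $2^{\delta N}$ subgraphs. Its length must therefore be at least $\delta N/2$. It follows that $r=\Omega(\delta/\log(2N/\delta))$, which completes the proof of Theorem 2.

## 7. CONCLUSIONS

Point sets on the integer line, compared under translation, approximate every finite metric. For databases of $N$ unrestricted patterns, the optimal worst-case distortion into $L_1$ is therefore $\Theta(\log N)$, as for general metrics [5, 14]. A parameter such as the pattern size in [8] is needed for any better guarantee. For polynomial spread and fixed distortion strictly between 1 and 3, the worst-case logarithm of the required pattern size is $N$, up to polylogarithmic factors.

Several questions remain. We have not closed those polylogarithmic gaps. For distortion above 3, our bound $N^{1/k}$ carries a factor polynomial in the spread, and we do not know whether that factor can be made polylogarithmic. Finally, Theorem 1 shows that exact realization of a rational metric can fail only in the presence of degenerate triangles, but it does not characterize the failures. In particular, which graph metrics have exact realizations?
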